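# Robust Tensor Principal Component Analysis: Constant-Fraction Recovery via Representation Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor principal component analysis (RTPCA) splits an $N\times N\times n$ tensor into a low-tubal-rank part and a sparse part. When the errors are arbitrary, incoherence can only protect against a fraction of them that decays like $1/n$. This paper determines when a constant fraction can be corrected stably. The tubes are indexed by any finite group $G$ of order $n$, the usual t-product being the cyclic case. The answer is governed by the number $\omega(G)$ defined by $\sum_\rho e^{-\omega(G)\dim\rho}=1/2$, where $\rho$ runs over the irreducible representations.

A Gaussian tensor of tubal rank $R$ withstands arbitrary errors in a constant fraction of every slice once $N\ge C(R+\omega(G))$. When $N\ll\omega(G)$, one corrupted tube destroys stability. For abelian, nilpotent and metabelian groups, no tensor with nonzero Fourier slices improves on the order of this threshold, so the usual t-product requires $N\gtrsim\log n$. For nonabelian simple groups $\omega(G)$ is bounded, and a constant $N$ protects tubes of any length. The main tool is a Kashin theorem for group-invariant subspaces.

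## 1. Introduction

Videos, hyperspectral images and multichannel recordings are stored as tensors, and they are often of low rank apart from some grossly wrong entries. RTPCA [2] models such data as $\mathcal X=\mathcal L_0+\mathcal E_0$, where $\mathcal E_0$ is sparse and $\mathcal L_0$ has low tubal rank under the t-product [3]. The standard estimator solves
$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\gamma\|\mathcal E\|_1\quad\text{subject to}\quad\mathcal X=\mathcal L+\mathcal E.\tag{1}$$

Shen, Zhang and Kong [1] analysed (1) for arbitrary error patterns through a tensor rank-sparsity uncertainty principle. For an $N\times N\times n$ tensor of tubal rank $R$, their explicit guarantee allows fewer than $\sqrt{N/R}/12$ errors among the $Nn$ entries of each horizontal or lateral slice. Incoherence alone cannot make this number grow with $n$. The tensor whose first frontal slice is all ones, and whose other slices vanish, has tubal rank one and optimal incoherence. Yet $N$ errors per slice erase it.

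This leaves open how strong the uncertainty principle can be. Can the correctable *fraction* be independent of the tube length? We show that this depends on the group behind the t-product. The contributions are as follows.

- **A threshold for every finite group.** Gaussian tensors obey a constant-fraction uncertainty principle when $N\gtrsim R+\omega(G)$, and are vulnerable to a single tube when $N\ll\omega(G)$ (Theorem 3). Over simple groups the tube length plays no role.
- **An obstruction that needs no randomness.** Large abelian sections of $G$ force nearly sparse vectors into the column space of every tensor with nonzero Fourier slices (Theorem 4). For the usual t-product and its higher-order versions, constant-fraction stable recovery is therefore possible exactly when $N\gtrsim R+\log n$.
- **Deterministic recovery.** The uncertainty principle implies exact and stable recovery (Theorem 1). A polynomial-time iteration achieves a constant fraction when the rank, the conditioning and the dimensions of the representations are bounded (Theorem 2).

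### 1.1 Related Work

The deterministic theory for matrices is due to Chandrasekaran et al. [7] and was sharpened by Hsu, Kakade and Zhang [8]. These results, their tensor version [1], and the nonconvex tensor method of [9] rest on incoherence. Our iteration follows the alternating scheme of [10] with the sparsification rule of [11]. The t-product was extended to higher orders in [4] and to group algebras in [5, 6].

For the trivial group, the uncertainty principle studied here is a form of Kashin's theorem [12]. Known results with commutative symmetry lose logarithmic factors. Examples are restricted isometry for random convolutions [13] and the selection of large sets of characters [14, 15]. Bourgain showed that a loss is necessary for Walsh functions (see the appendix of [15]). Theorem 4 adapts his argument, together with the use of parallelepipeds in the theory of thin sets [16].

The proof of Theorem 3 uses a greedy descent with one budget for all scales. Burstein, Iosevich and Krause [17] developed this device for bounded orthonormal systems. Boundedness fails for nonabelian groups, whose matrix coefficients can themselves be sparse. The new ingredients are a small family of well-spread test functions (Lemma 1) and a count of singular values in place of level sets (Lemma 3).

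Related growth conditions on groups occur in the theory of expanders [18, 19] and in the norm of Gaussian Cayley matrices [20].

### 1.2 Organization of the Paper

Section 2 fixes the notation. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

## 2. Notations and Preliminaries

Let $G$ be a finite group of order $n\ge2$. A tensor $\mathcal A\in\mathbb R^{N_1\times N_2\times G}$ has frontal slices $\mathcal A(g)$, $g\in G$. Its lateral slices are regarded as vectors in $\mathbb R^{N_1\times G}$. For matrices, $\|\cdot\|$ is the spectral norm and $\sigma_i$ is the $i$-th largest singular value. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (T-product over $G$ [5, 6]).**
$$(\mathcal A*\mathcal B)(g)=\sum_{h\in G}\mathcal A(h)\mathcal B(h^{-1}g),\qquad \mathcal A^\top(g)=\mathcal A(g^{-1})^\top .$$
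Cyclic groups give the product of [3], and products of cyclic groups give that of [4].

The letter $\rho$ runs over the inequivalent irreducible unitary representations of $G$, and $d_\rho=\dim\rho$. The *Fourier slices* $\hat{\mathcal A}(\rho)=\sum_g\mathcal A(g)\otimes\rho(g)$ satisfy
$$\widehat{\mathcal A*\mathcal B}=\hat{\mathcal A}\hat{\mathcal B},\qquad\widehat{\mathcal A^\top}=\hat{\mathcal A}^*,\qquad\|\mathcal A\|_F^2=\frac1n\sum_\rho d_\rho\|\hat{\mathcal A}(\rho)\|_F^2.\tag{2}$$

**Definition 2 (Tubal rank and column space).** The tubal rank of $\mathcal L\in\mathbb R^{N\times N\times G}$ is the least $R$ such that $\mathcal L=\mathcal A*\mathcal B^\top$ with $\mathcal A,\mathcal B\in\mathbb R^{N\times R\times G}$. The column space $\operatorname{col}\mathcal A\subseteq\mathbb R^{N\times G}$ of a tensor $\mathcal A$ consists of all vectors $\mathcal A*y$.

A column space is invariant under right translation by $G$. The orthogonal projection onto it is $x\mapsto\mathcal P*x$, where $\hat{\mathcal P}(\rho)$ projects onto the range of $\hat{\mathcal A}(\rho)$.

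**Definition 3 (Sparsity).** A vector in $\mathbb R^{N\times G}$ is $\alpha$-sparse if it has at most $\alpha Nn$ nonzero entries. As in [1], $\deg_{\max}(\mathcal E)$ is the largest number of nonzero entries in a horizontal or lateral slice. A tensor is $\alpha$-sparse if $\deg_{\max}(\mathcal E)\le\alpha Nn$.

**Definition 4 (Growth parameters).** Define $\omega(G)$ and $\operatorname{ab}(G)$ by
$$\sum_\rho e^{-\omega(G)d_\rho}=\frac12,\qquad\operatorname{ab}(G)=\max_{K\le G}\frac{\log|K/[K,K]|}{[G:K]}.$$

For abelian groups, $\omega(G)=\log 2n$ and $\operatorname{ab}(G)=\log n$. In general, $e^{-t}\le t^{-2}$ gives $\omega(G)^2\le2\sum_\rho d_\rho^{-2}$. Liebeck and Shalev [21] proved that this sum tends to $1$ as $|G|\to\infty$ through nonabelian simple groups. Hence $\omega(G)\le C$ for all of them. An elementary example with bounded $\omega$ is $\mathrm{SL}_2(p)$ for odd primes $p$. It has $p+4$ irreducible representations, and the nontrivial ones have dimension at least $(p-1)/2$.

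We use three standard facts [23].

- The unit sphere of $\mathbb C^k$ has a $\delta$-net of at most $(1+2/\delta)^{2k}$ points.
- A 1-Lipschitz function on that sphere exceeds its mean by $t$ with probability at most $2e^{-ckt^2}$.
- A 1-Lipschitz function of a standard Gaussian vector has variance at most $1$. Each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/2}$.

## 3. Main Results

### 3.1 Deterministic Exact Recovery

Incoherence measures how much of a vector can sit on one coordinate. We measure how much can sit on a fraction of the coordinates. For a subspace $U\subseteq\mathbb R^{N\times G}$ with orthogonal projection $P_U$, put
$$\lambda_\alpha(U)=\max_{\substack{x\in U,\ \|x\|_F\le1\\|S|\le\alpha Nn}}\|x_S\|_F=\max_{\substack{z\ \alpha\text{-sparse}\\\|z\|_F\le1}}\|P_Uz\|_F ,$$
where $x_S$ is the restriction of $x$ to $S$. Taking real and imaginary parts shows that the complex span of $U$ gives the same value. Set
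$$\lambda_\alpha(\mathcal L)=\max\{\lambda_\alpha(\operatorname{col}\mathcal L),\ \lambda_\alpha(\operatorname{col}\mathcal L^\top)\}.$$
Bounding a norm by a trace gives $\lambda_\alpha(\mathcal L)^2\le\alpha Nn\operatorname{inc}(\mathcal L)^2$, where $\operatorname{inc}$ is the incoherence of [1]. So the hypothesis of part (a) below is weaker than that of [1, Corollary 2].

**Theorem 1.** *Consider observations $\mathcal X=\mathcal L_0+\mathcal E_0+\mathcal Z$, where $\mathcal E_0$ is $\alpha$-sparse and $\|\mathcal Z\|_F\le\sigma$.*

*(a) If $\lambda_{2\alpha}(\mathcal L_0)\le1/2$, then every solution of*
$$\lambda_{2\alpha}(\mathcal L)\le\tfrac12,\qquad\mathcal E\text{ is }\alpha\text{-sparse},\qquad\|\mathcal X-\mathcal L-\mathcal E\|_F\le\sigma\tag{3}$$
*satisfies $\|\mathcal L-\mathcal L_0\|_F\le10\sigma$. Recovery is exact when $\sigma=0$.*

*(b) Suppose that $\lambda_\alpha(\mathcal L_0)^2\ge1-\eta^2$ with $0<\eta<1$. For every $\sigma>0$, some such observation equals a tensor $\mathcal L_1$ of no larger tubal rank with $\|\mathcal L_1-\mathcal L_0\|_F=\sigma/\eta$. Every estimator then errs by at least $\sigma/(2\eta)$ for one of the ground truths $\mathcal L_0,\mathcal L_1$.*

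Thus $\lambda_\alpha$ controls stable recovery in both directions. Problem (3) is not convex, so we also give an algorithm.

Assume that each $\hat{\mathcal L}_0(\rho)$ has rank $Rd_\rho$, with nonzero singular values in $[b_\rho,\kappa b_\rho]$. The numbers $R$, $\kappa$ and $b_\rho=b_{\bar\rho}>0$ are known. Fix an integer $k\ge1$, start from $\mathcal M_0=0$, and repeat two steps.

1. Let $S$ consist of the positions that are among the $k$ largest entries of $|\mathcal X-\mathcal M_t|$ in both their horizontal and their lateral slice, with ties broken arbitrarily. Let $\mathcal Y$ equal $\mathcal M_t$ on $S$ and $\mathcal X$ elsewhere.
2. For each $\rho$, test whether $\hat{\mathcal Y}(\rho)$ has $\sigma_1\le2\kappa b_\rho$, $\sigma_{Rd_\rho}\ge b_\rho/2$ and $\sigma_{Rd_\rho+1}\le b_\rho/4$. If so, let $\hat{\mathcal M}_{t+1}(\rho)$ be its best approximation of rank $Rd_\rho$. Otherwise let $\hat{\mathcal M}_{t+1}(\rho)=0$.

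Step 2 commutes with complex conjugation, so the iterates are real.

**Theorem 2.** *Let $r=R\max_\rho d_\rho$ and $\varepsilon=c/(\kappa\sqrt r)$, with $c$ sufficiently small. Suppose that $\mathcal X=\mathcal L_0+\mathcal E_0$, $\lambda_{2k/(Nn)}(\mathcal L_0)\le\varepsilon$ and $\deg_{\max}(\mathcal E_0)\le\varepsilon^2k$. Then $\|\mathcal M_t-\mathcal L_0\|_F\le2^{-t}\|\mathcal L_0\|_F$ for all $t$.*

### 3.2 Characterization of Constant-Fraction Recovery

It remains to decide when $\lambda_\alpha$ can be small for a constant $\alpha$. The next theorem is the main result.

**Theorem 3.** *Let $G$ be any finite group and $\omega=\omega(G)$. Let $\mathcal A\in\mathbb R^{N\times R\times G}$ have independent standard Gaussian entries.*

*(a) Let $0<\alpha\le c$ and $N\ge(R+\omega)/\alpha$. With probability at least $1-3e^{-\sqrt\alpha N}$,*
$$\lambda_\alpha(\operatorname{col}\mathcal A)\le C\alpha^{1/8},$$
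*and all singular values of all $\hat{\mathcal A}(\rho)$ lie in $[\frac12\sqrt{Nn},\,2\sqrt{Nn}]$.*

*(b) Let $0<\eta<1$ and $N\le c\eta^2\omega$. With probability at least $1-\exp(-e^{\omega/2}/4)$, some unit vector of $\operatorname{col}\mathcal A$ has norm at most $\eta$ outside a single tube. In particular, $\lambda_{1/N}(\operatorname{col}\mathcal A)^2\ge1-\eta^2$.*

A carefully designed tensor might be expected to do better than a Gaussian one. For the usual t-product, and for many other groups, it cannot lower the order of the threshold.

**Theorem 4.** *(a) For $0<\eta<1$ there is a constant $C_\eta$ with the following property. If $\mathcal L\in\mathbb R^{N\times N'\times G}$ has no zero Fourier slice, then*
$$\lambda_\alpha(\operatorname{col}\mathcal L)^2\ge1-\eta^2\qquad\text{whenever}\qquad\alpha\ge C_\eta\Big(\frac N{\operatorname{ab}(G)}\Big)^{0.3}.$$

*(b) If $G$ has an abelian normal subgroup with nilpotent quotient, then $\omega(G)\le2\operatorname{ab}(G)+\log6$.*

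The skinny t-SVD factor $\mathcal U$ of a nonzero tensor never has a zero Fourier slice, because $\mathcal U^\top*\mathcal U=\mathcal I$. So part (a) puts a nearly sparse tensor in *every* nonzero tangent space $T(\mathcal L)$ of [1] once $\log n\gg N$.

**Corollary 1.** *Let $\mathcal L_0=\mathcal A*\mathcal B^\top$, with independent Gaussian factors of width $R$.*

*(i) If $N\ge C(R+\omega(G))$, then with probability at least $1-6e^{-cN}$, problem (3) recovers $\mathcal L_0$ stably from all $\alpha_0$-sparse errors, where $\alpha_0>0$ is absolute. For nonabelian simple groups, $N\ge CR$ suffices for every $n$.*

*(ii) The same holds in the noiseless case for the iteration of Theorem 2, with constants depending only on $R\max_\rho d_\rho$.*

*(iii) Conversely, let $G$ be as in Theorem 4(b). If any tensor without zero Fourier slices has $\lambda_\alpha\le\lambda<1$, then $N\ge c(\alpha,\lambda)\,\omega(G)$.*

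Missing entries can be treated as errors, so (i) and (ii) also cover deterministic tensor completion, a question raised in [1]. The next corollary states the geometric content.

**Corollary 2 (Invariant Kashin subspaces).** *If $N\ge C(R+\omega(G))$, then $\mathbb R^{N\times G}$ has a translation-invariant subspace of dimension $Rn$ on which*
$$c\sqrt{Nn}\,\|x\|_F\le\|x\|_1\le\sqrt{Nn}\,\|x\|_F .\tag{4}$$
*In particular, on a nonabelian simple group a bounded number of convolutions $y\mapsto(a_i*y)_{i\le N}$ embeds $\ell_2(G)$ in $\ell_1$ with bounded distortion. On an abelian group the number needed is of order $\log n$.*

## 4. Proofs for Main Results

### 4.1 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* (a) Put $\mathcal H=\mathcal L-\mathcal L_0$. Let $\mathcal P$ and $\mathcal Q$ be the projection tensors of $\operatorname{col}\mathcal L_0$ and $\operatorname{col}\mathcal L^\top$. Then $(\mathcal I-\mathcal P)*\mathcal H*(\mathcal I-\mathcal Q)=0$, and hence
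$$\|\mathcal H\|_F^2\le\|\mathcal P*\mathcal H\|_F^2+\|\mathcal H*\mathcal Q\|_F^2 .$$
The restriction of $\mathcal H$ to the supports of $\mathcal E$ and $\mathcal E_0$ is $2\alpha$-sparse, and the remainder has norm at most $2\sigma$. Apply the definition of $\lambda_{2\alpha}$ slice by slice. Each norm on the right is then at most $\frac12\|\mathcal H\|_F+2\sigma$. Therefore $\|\mathcal H\|_F\le2\sqrt2\,\sigma/(1-1/\sqrt2)\le10\sigma$.

(b) After transposing if necessary, there are $x\in\operatorname{col}\mathcal L_0$ of norm $\sigma/\eta$ and a set $S$ with $|S|\le\alpha Nn$ and $\|x_{S^c}\|_F\le\sigma$. Obtain $\mathcal L_1$ by adding $x$ to the first lateral slice of $\mathcal L_0$. This is a right multiple of $\mathcal L_0$, so its tubal rank is no larger. Let $\mathcal E_0$ and $\mathcal Z$ carry $x_S$ and $x_{S^c}$ in that slice. ∎

*Proof of Theorem 2.* Let $\mathcal P,\mathcal Q$ be the projection tensors of $\operatorname{col}\mathcal L_0$ and $\operatorname{col}\mathcal L_0^\top$. Write $\mathcal H_\perp=(\mathcal I-\mathcal P)*\mathcal H*(\mathcal I-\mathcal Q)$ and $\mathcal H_T=\mathcal H-\mathcal H_\perp$. If $\deg_{\max}(\mathcal D)\le2k$, then as above $\|\mathcal D_T\|_F\le\sqrt2\varepsilon\|\mathcal D\|_F$. By duality, restricting any $\mathcal H_T$ to such a support multiplies its norm by at most $\sqrt2\varepsilon$.

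*Step 1.* Put $\mathcal H=\mathcal M_t-\mathcal L_0$, $\mathcal W=\mathcal Y-\mathcal L_0$ and $\Omega=\operatorname{supp}\mathcal E_0$. Then
$$\mathcal W=\mathcal H_{S\cup\Omega}+(\mathcal X-\mathcal M_t)_{\Omega\setminus S}.$$
An entry of $|\mathcal X-\mathcal M_t|$ in $\Omega\setminus S$ is dominated by $k$ entries in one of its two slices. At least $k/2$ of those lie outside $\Omega$, where $\mathcal X-\mathcal M_t=-\mathcal H$. So its square is at most $2/k$ times the squared norm of that slice of $\mathcal H$. Summing over $\Omega\setminus S$ bounds the norm of the second term by $2\varepsilon\|\mathcal H\|_F$. Consequently,
$$\|\mathcal W\|_F\le\Phi(\mathcal H):=\|\mathcal H_\perp\|_F+4\varepsilon\|\mathcal H\|_F,\qquad\|\mathcal W_T\|_F\le\sqrt2\varepsilon\|\mathcal W\|_F.\tag{5}$$

*Step 2.* We claim that $\mathcal H^+=\mathcal M_{t+1}-\mathcal L_0$ satisfies
$$\|\mathcal H^+\|_F\le24\kappa\sqrt r\,\|\mathcal W\|_F,\qquad\|\mathcal H^+_\perp\|_F\le24\kappa\sqrt r\,\|\mathcal W_T\|_F.\tag{6}$$
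By (2), it suffices to treat one Fourier slice $Y=L+W$, scaled so that $b_\rho=1$. In all cases $\|H^+\|_F\le3\kappa\sqrt r$.

If the test fails, then $\|W\|>1/4$ by Weyl's inequality, and $H^+=-L$ has $H^+_\perp=0$. So (6) holds. It also holds if $\|W_T\|_F\ge1/8$.

In the remaining case put $Y_0=L+W_\perp$. Its nonzero singular values are those of $L$ together with those of $W_\perp$. Since $\sigma_{Rd_\rho+1}(Y_0)\le3/8$, we get $\|W_\perp\|\le3/8$. Let $g$ vanish on $[0,3/8]$, equal the identity on $[1/2,\infty)$, and be linear in between. Applying $g$ to singular values sends $Y_0$ to $L$ and $Y$ to $L+H^+$.

This operation is 4-Lipschitz in the Frobenius norm. Indeed, extend $g$ to an odd function and pass to Hermitian dilations $A,B$, with eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$. Then $\|g(A)-g(B)\|_F^2=\sum_{i,j}|g(a_i)-g(b_j)|^2|u_i^*v_j|^2\le16\|A-B\|_F^2$. Hence $\|H^+\|_F\le4\|W_T\|_F$, which proves (6).

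By (5) and (6), $\Phi(\mathcal H^+)\le C\kappa\sqrt r\,\varepsilon\,\Phi(\mathcal H)\le\frac12\Phi(\mathcal H)$. The theorem follows because $\Phi(-\mathcal L_0)=4\varepsilon\|\mathcal L_0\|_F$. ∎

### 4.2 Proof of Theorem 3

A union bound over all sparse vectors is too expensive, because the randomness in a small Fourier slice is limited. We show instead that the Fourier slices of a sparse vector have short approximate descriptions at every scale, and take a union bound over those.

For part (a), put $\tau=\sqrt\alpha$, which is smaller than a suitable absolute constant. The hypothesis gives
$$R+\omega\le\tau^2N,\qquad\tau N\ge1/\tau.\tag{7}$$

**Normalization.** Give $\{1,\dots,N\}\times G$ the uniform probability measure, with norms $\|\cdot\|_{L_p}$ and inner product $\langle x,y\rangle=\mathbb E\,x\bar y$. For $x\in\mathbb C^{N\times G}$ put $\tilde x(\rho)=\hat x(\rho)/(n\sqrt N)$, a matrix of size $Nd_\rho\times d_\rho$. By (2),
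$$\|x\|_{L_2}^2=\sum_\rho d_\rho\|\tilde x(\rho)\|_F^2 .$$
For $u=(u_1,\dots,u_N)\in(\mathbb C^{d_\rho})^N$ and $v\in\mathbb C^{d_\rho}$, define $\varphi_{\rho,u,v}(i,g)=\sqrt N\,v^*\rho(g)^*u_i$. Direct substitution and Schur orthogonality give
$$\langle x,\varphi_{\rho,u,v}\rangle=u^*\tilde x(\rho)v,\qquad\|\varphi_{\rho,u,v}\|_{L_2}^2=\|u\|^2\|v\|^2/d_\rho.\tag{8}$$

**A smooth potential.** Let
$$F(x)=\min_{x=x'+x''}\big(\|x'\|_{L_2}^2+\tau\|x''\|_{L_4}^2\big),$$
which is the square of a norm. If $z$ is $\alpha$-sparse and $\|z\|_{L_2}=1$, then $\|z\|_{L_{4/3}}\le\sqrt\tau$. Hölder's inequality gives $|\langle z,x\rangle|\le\sqrt{2F(x)}$, so
$$F(x)-\operatorname{Re}\langle z,x\rangle\ge-\tfrac12\qquad\text{for all }x.\tag{9}$$

Integrate $|x+h|^4+|x-h|^4\le2(|x|^4+6|x|^2|h|^2+|h|^4)$ and apply Cauchy–Schwarz. This gives
$$\|x+h\|_{L_4}^2+\|x-h\|_{L_4}^2\le2\|x\|_{L_4}^2+6\|h\|_{L_4}^2 .$$
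Splitting $x$ and $h$ optimally, we obtain $F(x+h)+F(x-h)\le2F(x)+6F(h)$. Fix a subgradient $w(x)$ of $F$ at every $x$. Since $F(x-h)\ge F(x)-\operatorname{Re}\langle w(x),h\rangle$,
$$F(x+h)\le F(x)+\operatorname{Re}\langle w(x),h\rangle+6F(h).\tag{10}$$

**Lemma 1 (Test functions).** *There is an absolute constant $C_0$ such that each $\rho$ has a set $\mathcal T_\rho$ of at most $e^{C_0\tau Nd_\rho}$ pairs $(u,v)$ of unit vectors with these properties:*

1. *$F(\varphi_{\rho,u,v})\le C_0\tau/d_\rho$ for all $(u,v)\in\mathcal T_\rho$.*
2. *$\max_{(u,v)\in\mathcal T_\rho}\operatorname{Re}u^*Mv\ge\frac13\sqrt\tau\,\|M\|$ for every $M\in\mathbb C^{Nd_\rho\times d_\rho}$.*

*Proof.* Write $d=d_\rho$. Divide the coordinates of $\mathbb C^{Nd}$ into $q=\lceil1/\tau\rceil$ blocks of size at most $2\tau Nd$. Let $u$ range over $\frac14$-nets of the unit spheres of the blocks, and $v$ over a $\frac14$-net of the sphere of $\mathbb C^d$. By (7), there are at most $q\,9^{4\tau Nd+2d}\le e^{C\tau Nd}$ pairs.

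Some block of rows of $M$ has norm at least $\|M\|/\sqrt q$, and the nets capture half of that norm. This gives property 2. The property survives when every $u$ is replaced by $Ou$ for one unitary matrix $O$.

Choose $O$ from Haar measure, so that each $Ou$ is uniform on the sphere. Every value of $\varphi_{\rho,Ou,v}$ has fourth moment at most $2/d^2$. Hence $\sqrt{dF(\varphi_{\rho,Ou,v})}$ has mean at most $2^{1/4}\sqrt\tau$. By (8), it is a 1-Lipschitz function of $Ou$. It therefore exceeds its mean by $t\sqrt\tau$ with probability at most $2e^{-ct^2\tau Nd}$. For a large constant $t$, a union bound gives an $O$ with property 1. ∎

A *record of depth $l$* consists of $l+1$ finite lists, numbered $0,\dots,l$, of triples $(\rho,u,v)$ with $(u,v)\in\mathcal T_\rho$. Its *weight* $J$ is the sum of $d_\rho$ over all its triples. Put $s_j=2^{-j}$ and $c_0=1/(36C_0)$. The *output* of the record is $w(x)$, where
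$$x=\sum_{j=0}^l\ \sum_{(\rho,u,v)\text{ in list }j}\frac{c_0d_\rho s_j}{\sqrt\tau}\,\varphi_{\rho,u,v}.$$
Records and their outputs do not depend on $\mathcal A$.

**Lemma 2 (Short descriptions).** *Let $z$ be $\alpha$-sparse with $\|z\|_{L_2}=1$. There are records of depths $l=0,1,\dots$, with weights $J_l$ and outputs $w_l$, such that*
$$\max_\rho\|\tilde z(\rho)-\tilde w_l(\rho)\|\le s_l\quad\text{for all }l,\qquad\sum_ls_l^2J_l\le C.$$

*Proof.* Start from $x=0$ and run stages $l=0,1,\dots$. Stage $l$ continues as long as some $\rho$ has $\|\tilde z(\rho)-\widetilde{w(x)}(\rho)\|>s_l$. In that case Lemma 1 and (8) provide $(u,v)\in\mathcal T_\rho$ with
$$\operatorname{Re}\langle z-w(x),\varphi_{\rho,u,v}\rangle\ge\sqrt\tau\,s_l/3 .$$
Append this triple to list $l$ and add the corresponding term to $x$. By (10), the left side of (9) decreases by at least
$$d_\rho s_l^2\,(c_0/3-6C_0c_0^2)=c_0d_\rho s_l^2/6 .$$

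That quantity starts at $0$ and never falls below $-1/2$. So every stage ends, and the weights $m_l$ of the lists satisfy $\sum_lm_ls_l^2\le3/c_0$. Take lists $0,\dots,l$ as the record of depth $l$. Then $J_l=m_0+\dots+m_l$, and $\sum_ls_l^2J_l=\frac43\sum_lm_ls_l^2$. ∎

We now bring in $\mathcal A$. Put $\delta=\tau^{1/4}$, and let $\nu(M,t)$ be the number of singular values of $M$ that exceed $t$. Let $P_\rho$ be the projection onto the range of $\hat{\mathcal A}(\rho)$. For a vector $w$, let $\Pi_\rho$ be the projection onto the range of $\tilde w(\rho)$, and define
$$k_\rho(w)=\nu(P_\rho\Pi_\rho,\delta),\qquad B(w)=\sum_\rho d_\rho k_\rho(w).$$

**Lemma 3 (Few aligned directions).** *With probability at least $1-3e^{-\tau N}$, the singular value bounds of Theorem 3(a) hold, and the output $w$ of every record of depth $l$ and weight $J$ satisfies*
$$B(w)\le C\tau\delta^{-2}(J+l+1).$$

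*Proof.* Put $\Gamma_\rho=\sqrt{d_\rho/n}\,\hat{\mathcal A}(\rho)$. By (2), $\sum_\rho\|\Gamma_\rho\|_F^2=\|\mathcal A\|_F^2$. By Schur orthogonality, $\mathbb E|u^*\Gamma_\rho y|^2=1$ for unit vectors $u,y$.

*Singular values.* For a unit vector $y\in\mathbb C^{Rd_\rho}$, the function $\|\Gamma_\rho y\|$ is 1-Lipschitz in $\mathcal A$ and has second moment $Nd_\rho$. So it lies between $0.9\sqrt{Nd_\rho}$ and $1.1\sqrt{Nd_\rho}$, except with probability $2e^{-cNd_\rho}$. Passing through a $\frac1{10}$-net, all singular values of all $\Gamma_\rho$ lie in $[\frac12\sqrt{Nd_\rho},2\sqrt{Nd_\rho}]$. By (7), the failure probability is at most
$$\sum_\rho2\cdot21^{2Rd_\rho}e^{-cNd_\rho}\le2e^{-\tau N}\sum_\rho e^{-\omega d_\rho}=e^{-\tau N}.$$
On this event,
$$\|\Gamma_\rho^*u\|\ge\tfrac12\sqrt{Nd_\rho}\,\|P_\rho u\|\qquad\text{for all }\rho,u.\tag{11}$$

*One record.* Fix a record with output $w$, and a family $k=(k_\rho)$ of nonnegative integers. Put $B=\sum_\rho d_\rho k_\rho$ and
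$$f(\mathcal A)=\Big(\sum_\rho\sum_{i\le k_\rho}\sigma_i(\Gamma_\rho^*\Pi_\rho)^2\Big)^{1/2}.$$
This is a seminorm bounded by $\|\mathcal A\|_F$, so it is 1-Lipschitz.

The rank of $\Pi_\rho$ is at most $d_\rho$. Using $\frac14$-nets, $\|\Gamma_\rho^*\Pi_\rho\|$ is at most twice the maximum of at most $9^{2(R+1)d_\rho}$ centered Gaussians of variance at most $1$. Hence $\mathbb E\|\Gamma_\rho^*\Pi_\rho\|^2\le CRd_\rho$, and $\mathbb Ef^2\le CRB$. Gaussian concentration gives
$$f^2\le CRB+4t\tag{12}$$
with probability at least $1-e^{-t}$. We choose
$$t=\omega B+(C_0\tau N+\omega)J+2(l+1)+\tau N .$$

*Union bound.* The definition of $\omega$ gives
$$\sum_ke^{-\omega B}=\prod_\rho(1-e^{-\omega d_\rho})^{-1}\le2 .$$
It also shows that $e^{-(C_0\tau N+\omega)d_\rho}$, summed over all triples, is at most $1/2$. The corresponding sum over lists is at most $2$, and over records of depth $l$ it is at most $2^{l+1}$. Thus (12) holds for all records and all $k$, except with probability
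$$2e^{-\tau N}\sum_{l\ge0}(2e^{-2})^{l+1}\le2e^{-\tau N}.$$

We may now take $k_\rho=k_\rho(w)$. By (11), $f^2\ge\delta^2NB(w)/4$. Combining this with (12) and (7),
$$\tfrac14\delta^2NB(w)\le C\tau^2NB(w)+C\tau N(J+l+1).$$
Since $\delta^2=\sqrt\tau$ and $\tau$ is small, the first term on the right can be absorbed. ∎

*Proof of Theorem 3(a).* Assume the event of Lemma 3. Let $z$ be $\alpha$-sparse with $\|z\|_{L_2}=1$, and take $w_l$ from Lemma 2. Fix $\rho$ and $l$, and write $Z=\tilde z(\rho)$, $W=\tilde w_l(\rho)$ and $s=s_l$.

Split the singular value decomposition of $W$ at $s/\delta$. This gives $W=W'+W''$, with $\|W''\|\le s/\delta$ and $W''=\Pi_\rho W''$. Since $\|Z-W\|\le s$ and $\delta\le1/2$, the rank of $W'$ is at most $\nu(Z,s/(2\delta))$. Now
$$P_\rho Z=P_\rho(Z-W)+P_\rho W'+(P_\rho\Pi_\rho)W''.$$
The first term has norm at most $s$. The third is within $s$ of a matrix of rank at most $k_\rho(w_l)$. Therefore
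$$\nu(P_\rho Z,2s_l)\le\nu\big(Z,s_l/(2\delta)\big)+k_\rho(w_l).\tag{13}$$

All singular values of $Z$ and $P_\rho Z$ lie in $[0,1]$. For $t$ in this interval,
$$t^2\le16\sum_ls_l^2\,\mathbf 1[t>2s_l],\qquad\sum_ls_l^2\,\mathbf 1[t>s_l/(2\delta)]\le\tfrac{16}3\delta^2t^2 .$$
Multiply (13) by $16d_\rho s_l^2$ and sum over $\rho$ and $l$. Lemmas 2 and 3 give
$$\|P_{\operatorname{col}\mathcal A}\,z\|_{L_2}^2\le C\delta^2+16\sum_ls_l^2B(w_l)\le C\delta^2+C\tau\delta^{-2}\le C\alpha^{1/4}.\qquad∎$$

*Proof of Theorem 3(b).* Let $a$ be the first lateral slice of $\mathcal A$, with tubes $a_1,\dots,a_N$. Fix $\rho$, write $d=d_\rho$, and fix a unit vector $y\in\mathbb C^d$. The vectors $v_i=\sqrt{d/n}\,\hat a_i(\rho)y$ are independent centered Gaussians in $\mathbb R^{2d}$ with $\mathbb E\|v_i\|^2=d$. Consider the event
$$\|v_1\|^2\ge2Nd/\eta^2,\qquad\sum_{i\ge2}\|v_i\|^2\le2Nd .$$
Some real coordinate of $v_1$ has variance at least $1/2$. By Markov's inequality, the second condition has probability at least $1/2$. So the event has probability at least
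$$e^{-CNd/\eta^2}\ge e^{-\omega d/2}\ge e^{\omega/2}e^{-\omega d}.$$

On this event, define $x$ by $\hat x(\rho)=\hat a(\rho)yy^*$, with all other Fourier slices zero. It lies in the complex span of $\operatorname{col}\mathcal A$, and its tube norms are proportional to the $\|v_i\|$. So its norm outside the first tube is at most $\eta\|x\|_F$. The same bound holds for a nonzero real or imaginary part.

Keep one representation from each set $\{\rho,\bar\rho\}$. The corresponding events depend on orthogonal real components of $a$, so they are independent. Their probabilities sum to at least $e^{\omega/2}/4$, which proves the claim. ∎

### 4.3 Proof of Theorem 4

We first recall the classical cube lemma of Hilbert and Szemerédi, in the form that we need.

**Lemma 4.** *Let $\Lambda$ be a subset of density at least $\delta$ in an abelian group of order $M\ge(4/\delta)^{2^{D-1}}$. Then there are elements $\chi_0,\dots,\chi_D$ such that the $2^D$ products $\chi_0\chi_1^{e_1}\cdots\chi_D^{e_D}$, $e_i\in\{0,1\}$, are distinct and lie in $\Lambda$.*

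*Proof.* Starting from $\Lambda_0=\Lambda$, we construct sets $\Lambda_k=\Lambda_{k-1}\cap\Lambda_{k-1}\chi_k^{-1}$ with $|\Lambda_k|\ge2(\delta/2)^{2^k}M$. For $k<D$, this bound gives $|\Lambda_k|\ge2\cdot2^{2^k}\ge2\cdot3^k$.

We have $\sum_\chi|\Lambda_k\cap\Lambda_k\chi^{-1}|=|\Lambda_k|^2$. The at most $3^k$ elements $\chi_1^{e_1}\cdots\chi_k^{e_k}$ with $e_i\in\{-1,0,1\}$ contribute at most half of this sum. So some other element $\chi_{k+1}$ gives $|\Lambda_{k+1}|\ge|\Lambda_k|^2/(2M)$, as required. Avoiding those elements keeps the products distinct. Finally take $\chi_0\in\Lambda_D$. ∎

*Proof of Theorem 4(a).* Let $K$ attain the maximum in $\operatorname{ab}(G)$. Let $t_1,\dots,t_j$ represent its left cosets, and let $M=|K/[K,K]|$ be the order of its group of linear characters.

*Step 1: one vector for each character.* Let $U$ be the complex span of $\operatorname{col}\mathcal L$. No Fourier slice of $\mathcal L$ vanishes, so under right translation $U$ contains every irreducible representation of $G$. By Frobenius reciprocity, it contains every linear character $\chi$ of $K$. Thus there are unit vectors $u_\chi\in\mathbb C^{Nj}$ and vectors $x_\chi\in U$ with
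$$x_\chi(i,t_sh)=u_\chi(i,s)\chi(h),\qquad h\in K.$$
They are orthonormal for the norm $\|x\|^2=\sum_{i,s}\mathbb E_{h\in K}|x(i,t_sh)|^2$.

*Step 2: a cube of nearly equal vectors.* Take an $\eta/2$-net of the sphere of $\mathbb C^{Nj}$. Some net point $u$ is within $\eta/2$ of $u_\chi$ for a set $\Lambda$ of characters of density at least $\delta=(\eta/5)^{2Nj}$. Put
$$\ell=\frac{\log M}{\log(4/\delta)}\ge\frac{\operatorname{ab}(G)}{3N\log(5/\eta)} .$$
It suffices to prove the claim for $\alpha=4\eta^{-2}\ell^{-0.3}$. This is trivial if $\ell<1$. Otherwise choose $D$ with $2^{D-1}\le\ell<2^D$, and apply Lemma 4 to $\Lambda$.

*Step 3: a concentrated function on the cube.* For unimodular numbers $\zeta_1,\dots,\zeta_D$, let
$$f=\chi_0\prod_{k=1}^D\frac{1+\zeta_k\chi_k}{\sqrt2}=\sum_{\chi\in\Lambda}f_\chi\,\chi .$$
The products are distinct, so $\sum|f_\chi|^2=1$. For independent uniform phases $\zeta_k$, the expectation of $|f(h)|$ is $\theta^D$ for every $h$, where $\theta=2\sqrt2/\pi$. Fix phases with $\mathbb E_h|f(h)|\le\theta^D$.

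Let $S_0=\{h:|f(h)|>\eta^2\theta^{-D}/4\}$. Then $\mathbb E_h|f|^2\mathbf 1_{S_0^c}\le\eta^2/4$. Since $\theta^2=8/\pi^2<2^{-0.3}$, Markov's inequality bounds the density of $S_0$ by $4\eta^{-2}\theta^{2D}\le\alpha$.

The vector $x=\sum f_\chi x_\chi$ lies in $U$ and has norm $1$. By orthogonality of characters, it is within $\eta/2$ of the vector $u(i,s)f(h)$. Hence its norm outside the set $\{(i,t_sh):h\in S_0\}$ is at most $\eta$. This set has density at most $\alpha$. ∎

*Proof of Theorem 4(b).* Let $A$ be abelian and normal, with $G/A$ nilpotent. By [22, Theorem 6.22], an irreducible representation of dimension $d$ is induced from a linear character of a subgroup $K\supseteq A$ of index $d$. Nilpotency gives a chain $G=K_0>\dots>K_m=K$, with each term normal of prime index in the preceding one.

Each $K_{i+1}$ is the kernel of a linear character of $K_i$. So the representation is determined by successively choosing one linear character of each of $K_0,\dots,K_m$. The indices $j_i=[G:K_i]$ at least double at each step, so $\sum j_i\le2d$. There are at most $2^d$ sequences of indices, and at most $e^{\operatorname{ab}(G)j_i}$ choices at step $i$.

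Hence $G$ has at most $(2e^{2\operatorname{ab}(G)})^d$ irreducible representations of dimension $d$. For $t=2\operatorname{ab}(G)+\log6$, it follows that $\sum_\rho e^{-td_\rho}\le\sum_{d\ge1}3^{-d}=\frac12$. ∎

### 4.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For (i), apply Theorem 3(a) to both factors with $\alpha=2\alpha_0$ so small that $C\alpha^{1/8}\le1/2$. Then use Theorem 1(a).

For (ii), Theorem 3(a) allows $b_\rho=Nn/4$ and $\kappa=16$. Choose $\alpha$ with $C\alpha^{1/8}\le\varepsilon$, and apply Theorem 2 with $k=\lfloor\alpha Nn/2\rfloor$.

For (iii), choose $\eta$ with $1-\eta^2>\lambda^2$. Theorem 4(a) gives $\operatorname{ab}(G)\le C(\alpha,\lambda)N$, and Theorem 4(b) finishes the proof. ∎

*Proof of Corollary 2.* Theorem 3(a) gives $U=\operatorname{col}\mathcal A$ of dimension $Rn$ with $\lambda_\alpha(U)\le1/2$ for an absolute $\alpha$. For $x\in U$, let $S$ hold its $\lfloor\alpha Nn\rfloor$ largest entries in absolute value. Then
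$$\tfrac34\|x\|_F^2\le\|x_{S^c}\|_F^2\le\|x\|_1\|x_{S^c}\|_\infty\le\|x\|_1^2/(\alpha Nn).$$
Together with Cauchy–Schwarz, this is (4). For $R=1$, the singular value bounds turn it into the stated embedding.

Conversely, let $G$ be abelian and suppose that $\|y\|_F\le\|a*y\|_1\le\Delta\|y\|_F$ for all $y$, where $a$ has $N$ nonzero tubes. Put $m_i=\sqrt n\|a_i\|_F$ and $\mu=\sum_im_i/\sqrt n$. Averaging the upper bound over a Gaussian $y$ gives $\mu\le C\Delta/\sqrt n$. To balance the tubes, we need weights that control every $y$, not only a typical one.

The little Grothendieck theorem [24] provides them: for every operator $T:\ell_2\to\ell_1$, there is a probability vector $p$ with $\sum_j(Ty)_j^2/p_j\le C\|T\|^2\|y\|^2$ for all $y$. Apply it to $Ty=a*y$. Translation invariance and convexity of $1/p$ let us average $p$ over $G$. This gives weights $p_i>0$ with sum $1$ and
$$\sum_i\frac n{p_i}\|a_i*y\|_F^2\le C\Delta^2\|y\|_F^2 .$$

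Replace $a_i$ by $q_i=\lceil Np_i\rceil$ copies of $a_i/q_i$. The new map has at most $2N$ tubes and the same $\ell_1$ norms. Every $x$ in its range satisfies $\sqrt{Nn}\|x\|_F\le C\Delta\|x\|_1$. The map is injective, so no Fourier slice vanishes. Theorem 4(a) therefore gives a nonzero $x$ in its range with
$$\|x\|_1\le(\eta+\sqrt\alpha)\sqrt{2Nn}\,\|x\|_F,\qquad\alpha=C_\eta(2N/\log n)^{0.3}.$$
Taking $\eta=c/\Delta$ forces $N\ge c(\Delta)\log n$. ∎

## 5. Conclusion

Whether RTPCA can stably correct a constant fraction of arbitrary errors depends on the group that defines the t-product. The usual cyclic product needs $N$ of order $R+\log n$, and no choice of tensor with nonzero Fourier slices avoids this. Over a general group, the threshold for Gaussian tensors is $R+\omega(G)$, which is independent of the tube length for simple groups.

Two questions remain. The efficient algorithm loses a power of $R\max_\rho d_\rho$, so over simple groups a constant fraction is reached here only through the nonconvex problem (3). Also, outside the groups of Theorem 4(b), $\operatorname{ab}(G)$ need not control $\omega(G)$, and designed tensors may outperform Gaussian ones. The exponents $1/8$ and $0.3$ have not been optimized.
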